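\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\e{\varepsilon}
\def\R{{\bf R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\cal F}}
\def\U{{\cal U}}
\def\V{{\cal V}}
\def\G{{\cal G}}
\def\cO{{\cal O}}
\def\cS{{\cal S}}
\def\cT{{\cal T}}
\def\Ind{{\mathbb I}}
\def\const{{\rm const\,}}
\def\LB{c_{\rm LB}}
\title{Controlled options with normalized weight:\\ lookback prices and the cost of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The paper studies Asian type options in the Black--Scholes market for
which the holder selects dynamically a weight in $[d_0,d_1]$ and
receives a non-decreasing Lipschitz function of the normalized
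weighted average. Their price was known as a limit of solutions of
regularized Bellman equations. We show that, for $d_0=0$, this limit
is the price of a lookback option. For $d_0>0$, under regularity
conditions that hold for calls and puts, the price is less than the
lookback price by $(C+o(1))/\log(d_1/d_0)$ as $d_1/d_0\to\infty$. The
constant $C$ is identified via a backward equation. If these
conditions hold and $C>0$, then the problem with $d_0=0$ has no
optimal control, and its $\e$-regularized Bellman equations converge
no faster than $1/\log(1/\e)$.
\end{abstract}

\section{Introduction}
Many contracts in energy and commodity markets let the holder decide
how the benefits are spread over time. Dokuchaev (2013) described
such contracts as controlled options and priced two classes of them.
In the first class, the cumulated weight is fixed in advance. This
class contains the continuous time swing options, which were studied
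further by Basei {\it et al} (2014), Bender and Dokuchaev (2016,
2017), and Dokuchaev (2018). In the second class, the weight is
divided at the terminal time by its own integral, so that the payoff
depends on a ratio of two controlled integrals.

The present paper is about the second class. The later works just
cited do not cover it, and the best result known to us is still
Theorem 6.1 of Dokuchaev (2013). For weights with values in
$[d_0,d_1]$, that theorem represents the price as the limit, as
$\e\to0$, of solutions of degenerate Bellman equations with three
state variables. It gives neither the value of the limit nor the rate
of convergence. We strengthen it as follows.
\begin{enumerate}
\item For $d_0=0$, with no additional assumptions, the limit equals
the price of a lookback option (Theorem \ref{ThLB}).
\item For $d_0>0$, under conditions (H) and (R) below, we find the
first order term of the difference from the lookback price as
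$d_1/d_0\to\infty$, with the exact constant and with controls that
approach this constant (Theorem \ref{ThMain}). This is the main
result. The expansion is the same if only the total volume is
restricted. The two conditions hold for the linear, call, and put
payoffs suggested in Dokuchaev (2013).
\item Under the same conditions, and if the constant is positive, the
Bellman approximations for $d_0=0$ converge at best logarithmically
(Theorem \ref{ThRate}).
\end{enumerate}

Some of the ingredients are known in other settings. Dai and Kwok
(2008) related reload and shout options with unlimited rights to
lookback options. Strategies that act at new maxima according to a
distribution over price levels appear in Dawid {\it et al} (2011).
The logarithm of the cumulated weight plays the role of the fuel in
the problems of Bene\v s {\it et al} (1980). Our limit problem has
the form of a consumption problem with power utility, and we use
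supermartingales as its dual variables, as in Kramkov and
Schachermayer (1999). Its backward equation resembles the
Epstein--Zin equations for which Herdegen {\it et al} (2021) studied
non-uniqueness and maximal solutions. The main new step is the proof
that no control does better, to first order, than the limit problem
allows (Lemma \ref{lemLow}).

Section \ref{secDef} defines the options, and Section \ref{secM}
describes the market. Sections \ref{secZero} and \ref{secPos} treat
the cases $d_0=0$ and $d_0>0$. Section \ref{secRate} deals with the
Bellman approximations. All proofs are collected in the Appendix.

\section{Options with normalized weight: definition and examples}
\label{secDef}
Let $S(t)$, $t\in[0,T]$, be the price of a risky asset. Throughout
the paper, $f:(0,\infty)\times[0,T]\to[0,\infty)$ is continuous,
Lipschitz in $x$ uniformly in $t$, and such that
$f(x,t)\le\const(1+x)$. The function $g:\R\to\R$ is non-decreasing
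and has Lipschitz constant $L$. This covers the setting of Dokuchaev
(2013). Put
\[
X(t)=f(S(t),t),\qquad M(t)=\max_{s\le t}X(s),\qquad m=X(0).
\]
The holder selects a progressively measurable weight $u(t)\ge0$ and
receives at time $T$ the amount
\begin{equation}
F_u=g(A_u),\qquad A_u=\frac{\int_0^Tu(t)X(t)dt}{\int_0^Tu(t)dt}.
\end{equation}
If the denominator vanishes, then $A_u=X(T)$. Two classes of weights
will be used:
\begin{itemize}
\item $\U(d_0,d_1)$ consists of the weights with values in
$[d_0,d_1]$, where $0\le d_0<d_1<\infty$;
\item $\V(y_0,y_1)$ consists of the weights with
$y_0\le\int_0^Tu(t)dt\le y_1$ a.s., where $0<y_0<y_1<\infty$.
\end{itemize}

The following conditions are assumed only where stated.
\begin{itemize}
\item[(H)] There is $\alpha>0$ such that
$|f(x,t)-f(x,s)|\le\const(1+x)|t-s|^\alpha$.
\item[(R)] For almost every $a>m$, each point of the level set
$\{f=a\}$ has a neighborhood in $(0,\infty)\times[0,T]$ where $f$ is
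infinitely differentiable and $f_x'\ne0$.
\end{itemize}
They hold for
\[
x,\quad (x-K)^+,\quad (K-x)^+,\quad e^{r(T-t)}(x-K)^+,\quad
e^{r(T-t)}(K-x)^+.
\]
They also hold if $f$ does not depend on $t$ and is either piecewise
linear or, by Sard's theorem, infinitely differentiable. No further
conditions are imposed on $g$; in particular, it may be neither
convex nor concave.

\section{Market model}\label{secM}
We work in the Black--Scholes model under its risk neutral measure
$\P$:
\[
dS(t)=S(t)(r\,dt+\sigma\,dw(t)),
\]
where $r\ge0$, $\sigma>0$, and $S(0)>0$ are constants. The filtration
$\F_t$ is the augmented filtration of the Wiener process $w$. Note
that $M(T)$ has finite moments of all orders.

In accordance with Theorem 4.1 of Dokuchaev (2013), the prices for
the two classes are
\[
c(d_0,d_1)=e^{-rT}\sup_{u\in\U(d_0,d_1)}\E F_u,\qquad
\widehat c(y_0,y_1)=e^{-rT}\sup_{u\in\V(y_0,y_1)}\E F_u.
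\]
Since $A_u\le M(T)$, neither of them exceeds the lookback price
\[
\LB=e^{-rT}\E g(M(T)).
\]
Multiplying $u$ by a positive constant does not change $A_u$. Hence,
for positive lower bounds, the prices depend on the bounds only via
\[
\Lambda=\log(d_1/d_0)\quad\hbox{or}\quad\Lambda=\log(y_1/y_0),
\]
respectively.

\section{Pricing when the weight may vanish}\label{secZero}
\begin{theorem}\label{ThLB}
For every $d_1>0$,
\[
c(0,d_1)=\LB=e^{-rT}\E\,g\Bigl(\max_{t\in[0,T]}f(S(t),t)\Bigr).
\]
For $d_0>0$, we have $c(d_0,d_1)\to\LB$ as $\Lambda\to\infty$. Under
{\rm (H)}, the difference is $O(1/\Lambda)$.
\end{theorem}
For instance, the controlled Asian call with $f(x,t)=x$,
$g(x)=(x-K)^+$, and $d_0=0$ has the price of the fixed strike
lookback call, however small $d_1$ is.

The controls behind this theorem put exponentially growing weights on
the successive maxima of $X$.
\begin{definition}
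A plan is a predictable process $\lambda$ with values in $[0,\infty]$
such that $\Xi(t)=\int_0^t\lambda\,dM$ satisfies $\Xi(T)\le1$ a.s.
\end{definition}
Let $\delta=e^{-\sqrt\Lambda}$ and $\ell=\Lambda-2\sqrt\Lambda-1$,
where $\Lambda$ is so large that $\delta<T$ and $\ell>0$. Given a
plan, put $G(t)=\exp\{\ell\,\Xi(t\wedge(T-\delta))\}$ for $t\ge0$ and
$G(t)=0$ for $t<0$. The corresponding control is
\begin{equation}\label{control}
u(t)=d_0\Bigl(1+\frac{G(t)-G(t-\delta)}{\delta^2}\Bigr).
\end{equation}

\section{Pricing when the weight is bounded from below}\label{secPos}
In this section, (H) and (R) are assumed. Fix a Borel set
$\G\subset(m,\infty)$ of full Lebesgue measure such that, at every
$a\in\G$, the property in (R) holds and $g$ is differentiable. Let
$\rho$ be the first time when $X$ attains the value $M(T)$.

The first lemma gives the intensity, per unit of growth of $M$, with
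which the current maximum turns out to be the last one.
\begin{lemma}\label{lemH}
If $0<t<T$ and $f(x,t)\in\G$, then there exists a finite limit
\[
h(x,t)=\lim_{\e\downarrow0}\frac1\e\,
\P\Bigl(\max_{s\in[t,T]}X(s)<f(x,t)+\e\,\Big|\,S(t)=x\Bigr).
\]
Put $h=0$ at all other points. For every predictable $H\ge0$,
\begin{equation}\label{comp}
\E\{H(\rho);\,M(T)\in\G\}=\E\int_0^TH(t)h(S(t),t)\,dM(t).
\end{equation}
\end{lemma}
Let $k(t)=g'(X(t))h(S(t),t)$, with $k(t)=0$ if $X(t)\notin\G$. Let
$\cS$ be the class of non-negative continuous adapted processes $W$
such that $\E\max_tW(t)^2<\infty$.
\begin{lemma}\label{lemU}
The equation
\begin{equation}\label{BE}
U(t)=2\,\E\Bigl\{\int_t^T\sqrt{k(s)U(s)}\,dM(s)\,\Big|\,\F_t\Bigr\},
\qquad t\in[0,T],
\end{equation}
has a largest solution in $\cS$.
\end{lemma}
From now on, $U$ denotes this solution; it is obtained by a monotone
iteration. Define the cost of a plan, with the convention $0/0=0$, as
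\[
I(\lambda)=\E\int_0^T\frac{k(t)}{\lambda(t)}\,dM(t).
\]

\begin{theorem}\label{ThMain}
Let {\rm (H)} and {\rm (R)} hold.
\begin{itemize}
\item[(i)] As $d_1/d_0\to\infty$ and $y_1/y_0\to\infty$,
\[
c(d_0,d_1)=\LB-\frac{e^{-rT}U(0)+o(1)}{\log(d_1/d_0)},\qquad
\widehat c(y_0,y_1)=\LB-\frac{e^{-rT}U(0)+o(1)}{\log(y_1/y_0)}.
\]
\item[(ii)] $U(0)$ is the infimum of $I(\lambda)$ over all plans. For
every $\eta>0$, there is a plan, independent of $\Lambda$, for which
controls (\ref{control}) satisfy
\[
\limsup_{\Lambda\to\infty}\Lambda\,\E\{g(M(T))-F_u\}\le U(0)+\eta.
\]
\item[(iii)] Let $p$ be the density of the absolutely continuous part
of the law of $M(T)$. Then
\[
\Bigl(\E\int_0^T\sqrt k\,dM\Bigr)^2\le U(0)\le
\Bigl(\int_m^\infty\sqrt{g'(a)p(a)}\,da\Bigr)^2.
\]
Moreover, $U(0)>0$ if and only if $\int g'(a)p(a)da>0$. In this case,
there is no optimal control in $\U(0,d_1)$.
\end{itemize}
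\end{theorem}
In particular, $U(0)>0$ for the controlled Asian call with any strike.

\begin{remark}{\rm
The form of the answer can be explained as follows. If $y(t)$ is the
cumulated weight, then the current average satisfies
$dA=(X-A)\,d\log y$, and the holder can increase $\log y$ by about
$\Lambda$ in total. Spending $\Lambda\lambda$ per unit of growth of
$M$ keeps $A$ at a distance of about $1/(\Lambda\lambda)$ from $M$.
Only the distance at the last maximum affects the payoff, and
(\ref{comp}) turns the expected loss into $I(\lambda)/\Lambda$.}
\end{remark}

\subsection{Explicit values of the constant}
Let $\Pi(t)=\E\{M(T)-M(t)\,|\,\F_t\}$.
\begin{theorem}\label{ThEx}
\begin{itemize}
\item[(i)] Let {\rm (H)} and {\rm (R)} hold. Suppose that, a.s.,
$\alpha_0\le k\Pi\le\alpha_1$ almost everywhere with respect to $dM$,
where $\alpha_0,\alpha_1$ are positive constants. Then
$4\alpha_0\Pi(0)\le U(0)\le4\alpha_1\Pi(0)$.
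\item[(ii)] Let $f(x,t)=(\log x)^+$, $g(x)=x$, $S(0)=1$, and
$r=\sigma^2/2$. Then, as $d_1/d_0\to\infty$,
\[
c(d_0,d_1)=e^{-rT}\sigma\sqrt{\frac{2T}{\pi}}
\Bigl(1-\frac{8/\pi+o(1)}{\log(d_1/d_0)}\Bigr).
\]
\item[(iii)] Let $f(x,t)=x$ and $g(x)=x$. Then, for any $r$ and
$\sigma$,
\[
\frac{U(0)}{\E M(T)-S(0)}\to\frac8\pi\quad\hbox{as}\quad T\to0.
\]
\end{itemize}
\end{theorem}

\section{Accuracy of the regularized Bellman equations}\label{secRate}
Let $d_0=0$. The regularization in Dokuchaev (2013) has two parts.
First, a control $u\in\U(0,d_1)$ is replaced by
\[
u_\e=(1-\psi_\e)u+d_1\psi_\e,
\]
where $\psi_\e(t)\in[0,1]$ is a deterministic cutoff equal to $0$ for
$t<T-\e$ and to $1$ for $t>T-\e+\e^2$. (The latter value is printed
there as $d_1$, but the proof uses $1$.) Second, $f$ and $g(x/y)$ are
replaced by smooth minorants $\phi_\e(x,t)$ and $g_\e(x,y)$. The
solution of the Bellman equation at the initial point is
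\[
J_\e=\sup_{u\in\U(0,d_1)}\E\,g_\e\Bigl(\int_0^Tu_\e(t)\phi_\e(S(t),t)dt,
\int_0^Tu_\e(t)dt\Bigr),
\]
and Theorem 6.1 of that paper states that $e^{-rT}J_\e\to c(0,d_1)$.
Let $\bar J_\e=\sup_{u\in\U(0,d_1)}\E F_{u_\e}$ be the value with the
cutoff but without smoothing.
\begin{theorem}\label{ThRate}
Let {\rm (H)} and {\rm (R)} hold. For any choice of the minorants,
\[
c(0,d_1)-e^{-rT}J_\e\ \ge\ c(0,d_1)-e^{-rT}\bar J_\e
=\frac{e^{-rT}U(0)+o(1)}{\log(1/\e)}\quad\hbox{as}\quad\e\to0.
\]
\end{theorem}
Thus, if $U(0)>0$, then $\e$ has to be exponentially small in the
reciprocal of the required accuracy. Theorem \ref{ThLB} removes the
need for this approximation.

\begin{remark}{\rm
For $d_0>0$, our results are asymptotic. We do not obtain a formula
for a fixed ratio $d_1/d_0$, or the order of the remainder in Theorem
\ref{ThMain}(i).}
\end{remark}

\section*{Appendix: Proofs}
\setcounter{equation}{0}\setcounter{lemma}{0}
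\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
For $a\ge m$, let $T_a=\inf\{t\in[0,T]:X(t)\ge a\}$, where
$\inf\emptyset=\infty$. The map $a\mapsto T_a$ is left-continuous,
and $\rho=T_{M(T)}$. The measure $dM$ is carried by $\{X=M\}$, and
\begin{equation}\label{change}
\int_0^tH\,dM=\int_m^{M(t)}H(T_a)\,da,\qquad H\ge0.
\end{equation}
We take continuous versions of all martingales. Let
$\omega(\delta)=\max_{|t-s|\le\delta}|X(t)-X(s)|$. For a plan
$\lambda$, put $\widehat\Xi(a)=\int_m^a\lambda(T_b)db$ for
$a\in[m,M(T)]$ and $\widehat\Xi(a)=0$ for $a<m$. Then
$\Xi(t)=\widehat\Xi(M(t))$.

\begin{lemma}\label{lemPath}
Control (\ref{control}) belongs to $\U(d_0,d_1)$, and
\[
M(T)-A_u\le D+2\omega(\delta)+T\delta M(T),
\]
where
\[
D=\int_m^{\bar m}e^{-\ell(\widehat\Xi(\bar m)-\widehat\Xi(a))}da,
\qquad \bar m=M(T-\delta).
\]
If $\lambda\ge\eta(1+M)^{-2}$ for a constant $\eta>0$, then
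$\ell D\le(1+M(T))^2/\eta$.
\end{lemma}
{\it Proof.} The process $G$ is adapted, non-decreasing, and bounded
by $e^\ell$. Hence $d_0\le u\le d_0(1+e^{\Lambda-1})\le d_1$.

The measure $dG$ is carried by $[0,T-\delta]$, has a unit atom at
zero, and has total mass $G(T)=e^{\ell\widehat\Xi(\bar m)}\ge1$.
Integration by parts gives
\[
\int X\,dG=m+\int_m^{\bar m}a\,de^{\ell\widehat\Xi(a)}=G(T)(\bar m-D).
\]
The weight $\widetilde u(t)=\delta^{-2}(G(t)-G(t-\delta))$ is obtained
by spreading each mass $\delta^{-1}dG(s)$ uniformly over
$[s,s+\delta]\subset[0,T]$. Therefore,
\[
A_{\widetilde u}\ge\bar m-D-\omega(\delta)\ge M(T)-D-2\omega(\delta),
\qquad \int_0^T\widetilde u\,dt\ge\delta^{-1}.
\]
Since $X\ge0$, adding the constant $1$ to $\widetilde u$ reduces the
average by at most $T\delta M(T)$. The last statement follows from
$\widehat\Xi(\bar m)-\widehat\Xi(a)\ge\eta(\bar m-a)(1+M(T))^{-2}$.
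$\Box$

\medskip
{\it Proof of Theorem \ref{ThLB}.} Since $m\ge0$, the process
$(1+M)^{-2}$ is a plan. By Lemma \ref{lemPath},
\[
0\le e^{rT}(\LB-c(d_0,d_1))\le
L\,\E\Bigl\{\frac{(1+M(T))^2}{\ell}+2\omega(\delta)+T\delta M(T)\Bigr\}.
\]
We have $\omega(\delta)\le M(T)$ and $\omega(\delta)\to0$ a.s., so the
right-hand side tends to zero as $\Lambda\to\infty$. Also,
$c(d_0,d_1)\le c(0,d_1)\le\LB$. Letting $d_0\to0$, we get
$c(0,d_1)=\LB$.

Under (H), the Kolmogorov continuity estimate for $S$ gives
$\E\omega(\delta)=O(\delta^\gamma)$ for some $\gamma>0$. Hence
\begin{equation}\label{small}
\Lambda\,\E\{2\omega(\delta)+T\delta M(T)\}\to0.
\end{equation}
Since $\ell/\Lambda\to1$, the difference is $O(1/\Lambda)$. $\Box$

\medskip
{\it Proof of Lemma \ref{lemH}.} Let $\cO\subset(0,\infty)\times(0,T)$
be the open set of points near which $f$ is infinitely differentiable
with $f'_x\neq0$. While $(S(t),t)\in\cO$, we have $dX=b\,dt+v\,dw$,
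where
\[
b=f'_t+rxf'_x+\tfrac12\sigma^2x^2f''_{xx},\qquad v=\sigma xf'_x\ne0.
\]
The mean value theorem and the law of the iterated logarithm, applied
forward and backward in time, give two facts. They hold for any
starting point of $(S(t),t)$.
\begin{itemize}
\item[(a)] If $\theta$ is a stopping time, then, a.s. on
$\{(S(\theta),\theta)\in\cO\}$, the process $X$ exceeds $X(\theta)$ in
every right neighborhood of $\theta$.
\item[(b)] If $t\le T$ is fixed and later than the starting time,
then, a.s. on $\{X(t)\in\G\}$, the process $X$ exceeds $X(t)$ in every
left neighborhood of $t$.
\end{itemize}
By (b) with $t=T$,
\begin{equation}\label{rho}
0<\rho<T\quad\hbox{and}\quad(S(\rho),\rho)\in\cO
\qquad\hbox{a.s. on }\{M(T)\in\G\}.
\end{equation}
For $a>f(x,t)$, put
\[
q(a,x,t)=\P\Bigl(\max_{s\in[t,T]}X(s)<a\,\Big|\,S(t)=x\Bigr),\qquad
\bar q(a,x,t)=\frac{q(a,x,t)}{a-f(x,t)}.
\]
If $a\in\G$, then this maximum equals $a$ with probability zero, by
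(a) at the hitting time of $a$ and by (b) at $T$. Hence $q(\cdot,x,t)$
is continuous at such $a$.

{\it Step 1.} We show that $\bar q$ has the following properties.
\begin{itemize}
\item[(c)] It is bounded when $(x,t)$ ranges over a compact subset of
$\cO$.
\item[(d)] If $(x_0,t_0)\in\cO$ and $a_0=f(x_0,t_0)\in\G$, then
$\bar q(a,x,t)$ has a limit as $(a,x,t)\to(a_0,x_0,t_0)$ with
$a>f(x,t)$.
\end{itemize}
The limit in (d) is then $h(x_0,t_0)$.

Let $(x_0,t_0)\in\cO$ and $a_0=f(x_0,t_0)$. For $a$ close to $a_0$,
use $\zeta=a-f(x,t)$ as a local coordinate in place of $x$, and write
$q(a,x,t)=Q_a(\zeta,t)$. All these functions are defined on one
rectangle $0<\zeta\le2\eta$, $|t-t_0|\le2\eta$, and take values in
$[0,1]$. By the strong Markov property, they solve
\[
\partial_tQ_a-b\,\partial_\zeta Q_a+\tfrac12v^2\partial^2_\zeta Q_a=0.
\]
This equation is parabolic and has smooth coefficients, uniformly in
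$a$. By (a) and the continuous dependence of $S$ on its starting
point, $Q_a$ extends continuously by zero to the side $\zeta=0$.

We use the local Schauder theory near a flat boundary (Ladyzhenskaya
{\it et al} (1968), Sections III.12 and IV.10). It states that such a
solution is smooth up to this side, and that its parabolic
$C^{2+\gamma}$ norm on $[0,\eta]\times[t_0-\eta,t_0+\eta]$ is at most
$\const\sup|Q_a|$. Here $\gamma\in(0,1)$, and the constant depends
only on $\gamma$, $\eta$, the lower bound for $v^2$, and the H\"older
norms of the coefficients. Thus the functions $\partial_\zeta Q_a$ are
uniformly bounded and equicontinuous on the smaller rectangle. Since
\[
\bar q=\frac1\zeta\int_0^\zeta\partial_\zeta Q_a(z,t)\,dz,
\]
and since $\bar q\le1/(a-f)$ everywhere, (c) follows.

If $a_0\in\G$, then the continuity of $q$ in $a$ and the bound on
$\partial_\zeta Q_a$ imply that $Q_a\to Q_{a_0}$ pointwise as
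$a\to a_0$. By the Arzel\`a--Ascoli theorem,
$\partial_\zeta Q_a\to\partial_\zeta Q_{a_0}$ uniformly. This gives
(d).

{\it Step 2.} Let $H$ be bounded, continuous, and adapted, and let
$\chi\ge0$ be continuous with compact support in $\cO$. Put
$\widetilde H(t)=H(t)\chi(S(t),t)$. Let $[a]$ be the largest point of
the grid $m+\e{\bf Z}$ that does not exceed $a$. Applying the strong
Markov property at the hitting times of the grid levels, we get
\[
\E\widetilde H(T_{[M(T)]})=\int_m^\infty
\E\Bigl\{\widetilde H(T_{[a]})\,
\bar q\bigl([a]+\e,S(T_{[a]}),T_{[a]}\bigr);\ T_{[a]}\le T\Bigr\}da.
\]
For $\e\le1$, the integrand is uniformly bounded by (c) and vanishes
outside a fixed bounded set of levels. Let $\e\to0$. By (d), the left
continuity of $T_a$, and (\ref{change}),
\[
\E\widetilde H(\rho)=\E\int_0^T\widetilde H(t)h(S(t),t)\,dM(t).
\]
The monotone class theorem extends this equality to all predictable
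$H\ge0$. Now let $\chi\uparrow\Ind_\cO$ and replace $H$ by
$H\Ind_{\{M\in\G\}}$. In view of (\ref{rho}), we obtain (\ref{comp}).
$\Box$

\medskip
{\it Proof of Lemma \ref{lemU}.} By (\ref{comp}),
\begin{equation}\label{kbound}
\E\Bigl\{\int_t^T(1+M)^2k\,dM\,\Big|\,\F_t\Bigr\}
\le L\,\E\{(1+M(T))^2\,|\,\F_t\}.
\end{equation}
Since $2\sqrt{kW}\le k+W$, the variable $\int_0^T\sqrt{kW}dM$ is
integrable for every $W\in\cS$. For $\e\in[0,1]$, define the monotone
operator
\[
\cT_\e W(t)=\e+2\,\E\Bigl\{\int_t^T\sqrt{kW}\,dM\,\Big|\,\F_t\Bigr\}.
\]
Let
\[
V(t)=\frac1{1+M(t)}\,
\E\Bigl\{1+M(T)+\int_t^T(1+M)^2k\,dM\,\Big|\,\F_t\Bigr\}.
\]
By (\ref{kbound}) and Doob's inequality, $V\in\cS$. Integration by
parts gives
\[
V(t)=1+\E\Bigl\{\int_t^T\Bigl(\frac V{1+M}+(1+M)k\Bigr)dM\,\Big|\,\F_t\Bigr\}
\ge\cT_\e V(t).
\]
Hence the processes $\cT_\e^nV$ decrease to a limit $U_\e\ge\e$. By
dominated convergence and Doob's maximal inequality, the convergence
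is uniform in $t$ in probability, $U_\e\in\cS$, and $U_\e=\cT_\e U_\e$.
Put $U=U_0$.

We prove a comparison statement which includes the maximality of $U$:
\begin{equation}\label{sub}
W\in\cS,\quad W(t)=\E\Bigl\{\int_t^T\beta\,dM\,\Big|\,\F_t\Bigr\},\quad
0\le\beta\le2\sqrt{kW}\quad\Longrightarrow\quad W\le U.
\end{equation}
Here $\beta$ is predictable, and the inequalities for it are needed
$dM$-a.e. The process
\[
(1+M(t))W(t)+\int_0^t(1+M)^2k\,dM
\]
has an integrable supremum and the drift
$[W-(1+M)\beta+(1+M)^2k]\,dM\ge0$. So it is a submartingale, and
therefore $W\le V$. Since $W\le\cT_0W$, induction gives
$W\le\cT_0^nV$ for all $n$. This proves (\ref{sub}).

Finally, as $\e\downarrow0$, the processes $U_\e\ge U$ decrease to a
solution of (\ref{BE}), by the same convergence argument. By
maximality,
\begin{equation}\label{Ueps}
U_\e(0)\downarrow U(0).
\end{equation}
This will be used below. $\Box$

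\medskip
The proof of Theorem \ref{ThMain} rests on three lemmas, in which (H)
and (R) are assumed. The first estimates the loss for controls
(\ref{control}).
\begin{lemma}\label{lemUp}
For any plan $\lambda_0$ and any $\eta\in(0,1)$, there is a plan
$\lambda$ for which controls (\ref{control}) satisfy
\[
\limsup_{\Lambda\to\infty}\Lambda\,\E\{g(M(T))-F_u\}
\le\frac{I(\lambda_0)}{1-\eta}.
\]
\end{lemma}
{\it Proof.} The law of $M(T)$ may charge the null set
$N=(m,\infty)\setminus\G$, so we enlarge the plan near $N$. Choose
open sets $N_j\supset N$ of measure at most $2^{-j-1}$, $j\ge1$, and
put
\[
\lambda=(1-\eta)\lambda_0+
\eta\Bigl(\frac1{2(1+M)^2}+\sum_{j\ge1}\Ind_{\{M\in N_j\}}\Bigr).
\]
By (\ref{change}), this is a plan. By Lemma \ref{lemPath} and
(\ref{small}), it suffices to estimate the expectation of
\[
\Gamma=\ell\,[g(M(T))-g(M(T)-D)],\qquad
0\le\Gamma\le2L(1+M(T))^2/\eta.
\]
Put
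\[
\widetilde\lambda(t)=\liminf_{s\downarrow0}
\frac{\widehat\Xi(M(t))-\widehat\Xi(M(t)-s)}s.
\]
The quotients are continuous adapted processes, and $s$ may be
restricted to rational values. Hence $\widetilde\lambda$ is
predictable. It is positive when $M(t)>m$. By Lebesgue's
differentiation theorem and (\ref{change}),
$\widetilde\lambda=\lambda$ $dM$-a.e.

Fix a path. If, for some $\kappa,s>0$,
\begin{equation}\label{slope}
\widehat\Xi(\bar m)-\widehat\Xi(a)\ge\kappa\min(\bar m-a,s),
\qquad a\in[m,\bar m],
\end{equation}
then $\ell D\le1/\kappa+\ell M(T)e^{-\ell\kappa s}$. There are three
cases.
\begin{itemize}
\item If $M(T)\in\G$, then $\bar m=M(T)$ for large $\Lambda$, by
(\ref{rho}). For each $\kappa<\widetilde\lambda(\rho)$, inequality
(\ref{slope}) then holds with $s$ independent of $\Lambda$. Since $g$
is differentiable at $M(T)$, we get
$\limsup\Gamma\le g'(M(T))/\widetilde\lambda(\rho)$.
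\item If $M(T)\in N$, then $M(T)$ lies in the open set
$N_1\cap\dots\cap N_j$ for each $j$, and $\bar m\to M(T)$. Hence
(\ref{slope}) holds for large $\Lambda$ with $\kappa=\eta j$ and with
$s$ independent of $\Lambda$. Thus $\Gamma\to0$.
\item If $M(T)=m$, then $\Gamma=0$.
\end{itemize}
By the reverse Fatou lemma and (\ref{comp}),
\[
\limsup\E\Gamma\le
\E\Bigl\{\frac{g'(M(T))}{\widetilde\lambda(\rho)};\,M(T)\in\G\Bigr\}
=I(\lambda)\le\frac{I(\lambda_0)}{1-\eta}.\qquad\Box
\]

The next lemma covers all controls, including those that act when $X$
is below its maximum.
\begin{lemma}\label{lemLow}
For every non-negative continuous supermartingale $Y$,
\[
\liminf_{\Lambda\to\infty}\ \Lambda\inf_{u\in\V(y_0,y_1)}
\E\{g(M(T))-F_u\}\ \ge\ 2\,\E\int_0^T\sqrt{kY}\,dM-Y(0).
\]
\end{lemma}
{\it Proof. Step 1: reduction to stopping times.} Let
$u\in\V(y_0,y_1)$. We add a small initial mass at the level $m$ and
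put
\[
y(t)=\frac{y_0}{\Lambda^2}+\int_0^tu\,ds,\qquad
B(t)=\frac{y(0)m+\int_0^tuX\,ds}{y(t)},\qquad
\xi(t)=\log\frac{y(t)}{y(0)}.
\]
Then $B(0)=m$, $B\le M$, and $dB=(X-B)d\xi$. In addition,
\begin{equation}\label{AB}
A_u\le B(T)+\frac{M(T)}{\Lambda^2},\qquad
\xi(T)\le\Lambda':=\log(1+\Lambda^2e^\Lambda),
\end{equation}
and $\Lambda'/\Lambda\to1$.

Let $\bar B(t)=\max_{s\le t}B(s)$. For $a>m$, let
$\tau_a=\inf\{t\in[0,T]:B(t)\ge a\}$. Clearly, $\tau_a\ge T_a$, and
\begin{equation}\label{loss}
\E\{g(M(T))-g(\bar B(T))\}
=\int_m^\infty g'(a)\P(T_a\le T,\ \tau_a=\infty)\,da.
\end{equation}
The function $\bar B$ is absolutely continuous, and
\[
d\bar B=\Ind_{\{B=\bar B\}}dB\le(X-\bar B)^+d\xi.
\]
Make the change of variables $a=\bar B(t)$ and use Fubini's theorem.
We find that, for almost every $a$,
\begin{equation}\label{over}
X(\tau_a)>a\quad\hbox{a.s. on }\{\tau_a<\infty\},
\end{equation}
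and that
\begin{equation}\label{fuel}
\int_m^\infty\E\Bigl\{\frac{Y(\tau_a)}{X(\tau_a)-a};\,\tau_a<\infty\Bigr\}da
\le\E\int_0^TY\,d\xi\le\Lambda'Y(0).
\end{equation}
For the last inequality, write $\int Yd\xi$ as an integral over the
levels of $\xi$ in $[0,\Lambda']$ and apply optional sampling at their
hitting times.

Now take any $\Lambda_n\to\infty$ and any controls $u_n$ from the
corresponding classes. Denote their stopping times by $\tau_a^n$, and
put
\[
\Psi_n(a)=\Lambda_n'g'(a)\Ind_{\{\tau_a^n=\infty\}}
+\frac{Y(\tau_a^n)}{\Lambda_n'(X(\tau_a^n)-a)}\Ind_{\{\tau_a^n<\infty\}}.
\]
By (\ref{AB}), (\ref{loss}), and (\ref{fuel}),
\[
\Lambda_n'\E\{g(M(T))-F_{u_n}\}+Y(0)\ge
\int_m^\infty\E\{\Psi_n(a);\,T_a<T\}\,da-o(1).
\]
Fix $a\in\G$ such that (\ref{over}) holds for all $n$, and put
$\theta=T_a$. By Fatou's lemma and (\ref{change}), it remains to prove
that
\begin{equation}\label{local}
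\liminf_n\E\{\Psi_n(a)\,|\,\F_\theta\}\ge2\sqrt{k(\theta)Y(\theta)}
\quad\hbox{a.s. on }\{\theta<T\}.
\end{equation}

{\it Step 2: the estimate at one level.} We may assume that $g'(a)>0$.
Write $\tau_n=\tau^n_a$ and $Z=X-a$, and let $\E'$ and $\P'$ denote
conditioning on $\F_\theta$.

Let $\Delta$ be an open rectangle with rational vertices that meets
$\{f=a\}$ and has closure $\bar\Delta\subset\cO$. Put
\[
\e=\max_{\bar\Delta}|f-a|,\qquad
\kappa=\max_{\bar\Delta}\max(|b|,v^{-2}),\qquad
h_\Delta=\inf_{\bar\Delta\cap\{f<a\}}\bar q(a,\cdot,\cdot).
\]
We consider only rectangles with $4\e\kappa^2\le1$ and $h_\Delta>0$.
Let $\gamma>0$ be rational. We work on the $\F_\theta$-measurable event
\[
\{\theta<T,\ (S(\theta),\theta)\in\Delta,\ Y(\theta)>\gamma\}.
\]
Let $\theta'$ be the first time after $\theta$ when
$(S(t),t)\notin\Delta$ or $Y(t)\le\gamma$. Then $\theta<\theta'<T$.
Put $\nu_n=\tau_n\wedge\theta'$.

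If $X$ stays below $a$ on $[\nu_n,T]$, then $\tau_n=\infty$ by
(\ref{over}). The strong Markov property at $\nu_n$ therefore gives
\begin{equation}\label{l1}
\P'(\tau_n=\infty)\ge h_\Delta\,\E'Z(\nu_n)^-.
\end{equation}
Let $\beta=2\kappa^2$. On $[\theta,\theta']$, the bounded process
$(1-e^{-\beta Z})/\beta$ starts from zero and has the drift
$e^{-\beta Z}(b-\beta v^2/2)\le0$. Since $|Z|\le\e$ there, optional
sampling gives
\begin{equation}\label{l2}
\E'Z(\nu_n)^+\le e^{2\beta\e}\,\E'Z(\nu_n)^-.
\end{equation}
On the same interval, the drift of $Z^2$ is
$2Zb+v^2\ge1/(2\kappa)$. Hence
\begin{equation}\label{l3}
\E'(\nu_n-\theta)\le2\kappa\,\E'Z(\nu_n)^2\le2\kappa\e\,\E'|Z(\nu_n)|.
\end{equation}
By (\ref{l1}), (\ref{l2}), and the inequality between the arithmetic
and geometric means,
\begin{align}
\E'\Psi_n(a)&\ge\E'\Bigl\{\Lambda_n'g'(a)h_\Delta e^{-2\beta\e}Z(\tau_n)
+\frac{\gamma}{\Lambda_n'Z(\tau_n)};\ \tau_n<\theta'\Bigr\}\nonumber\\
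&\ge2e^{-\beta\e}\sqrt{g'(a)h_\Delta\gamma}\ \P'(\tau_n<\theta').
\label{l4}
\end{align}

Fix an elementary event outside a null set, and consider any
subsequence along which $\E'\Psi_n(a)$ is bounded. Along it,
$\P'(\tau_n=\infty)\to0$. By (\ref{l1})--(\ref{l3}), also
$\E'(\nu_n-\theta)\to0$. For rational $s>0$,
\[
\P'(\tau_n\ge\theta')\le\P'(\theta'-\theta\le s)+s^{-1}\E'(\nu_n-\theta).
\]
The first term does not depend on $n$ and tends to zero with $s$.
Thus $\P'(\tau_n<\theta')\to1$ along the subsequence, and (\ref{l4})
yields
\[
\liminf_n\E'\Psi_n(a)\ge2e^{-\beta\e}\sqrt{g'(a)h_\Delta\gamma}.
\]

There are countably many pairs $(\Delta,\gamma)$, so this holds a.s.
for all of them, each on its own event. If $k(\theta)Y(\theta)=0$,
then (\ref{local}) is trivial. Otherwise, let
$\gamma\uparrow Y(\theta)$ and let $\Delta$ shrink to the point
$(S(\theta),\theta)\in\cO$. Then $\kappa$ stays bounded, $\e\to0$, and
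$h_\Delta\to h(S(\theta),\theta)$ by property (d) in the proof of
Lemma \ref{lemH}. This proves (\ref{local}). $\Box$

\medskip
The third lemma shows that the two bounds meet.
\begin{lemma}\label{lemDual}
\begin{itemize}
\item[(i)] Let $W\in\cS$, and let $W(t)+\int_0^t\beta\,dM$ be a
martingale, where $\beta\ge2\sqrt{kW}$ $dM$-a.e. If
$\int_0^T\sqrt{k/W}\,dM<\infty$ a.s., then there is a plan with
$I(\lambda)\le W(0)$. In particular, $\inf_\lambda I(\lambda)\le U(0)$.
\item[(ii)] The supremum of $2\E\int_0^T\sqrt{kY}dM-Y(0)$ over
non-negative continuous supermartingales $Y$ is at least $U(0)$.
\end{itemize}
\end{lemma}
{\it Proof.} (i) Put $\vartheta=\sqrt{k/W}$,
$\varphi(t)=\exp(-\int_0^t\vartheta\,dM)$, and
$\lambda=\vartheta\varphi$. Then $\int_0^T\lambda\,dM=1-\varphi(T)\le1$,
so $\lambda$ is a plan. The drift of $W/\varphi$ is
\[
\frac{\vartheta W-\beta}{\varphi}\,dM\le-\frac{\sqrt{kW}}\varphi\,dM
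=-\frac k\lambda\,dM.
\]
Hence $W/\varphi+\int(k/\lambda)dM$ is a non-negative local
supermartingale, and $I(\lambda)\le W(0)$. For the last statement,
take $W=U_\e\ge\e$ and use (\ref{Ueps}).

(ii) Let $\vartheta_j=\min(j,\sqrt{k/U})$ on $\{U>0\}$, and let
$\vartheta_j=0$ elsewhere. Then $\vartheta_jU\uparrow\sqrt{kU}$. The
processes $\varphi_j(t)=\exp(-\int_0^t\vartheta_jdM)$ decrease to a
limit $\varphi$ with values in $[0,1]$. The process
$Y_j=U/\varphi_j^2$ has the drift
$2\varphi_j^{-2}(\vartheta_jU-\sqrt{kU})dM\le0$. Being non-negative,
it is a supermartingale, and $Y_j(0)=U(0)$.

For $\eta>0$, apply integration by parts to $U/(\varphi_j+\eta)$. The
martingale $U+2\int\sqrt{kU}dM$ has an integrable supremum and the
factor $1/(\varphi_j+\eta)$ is bounded, so the stochastic integral has
zero mean. Since $U(T)=0$,
\[
\frac{U(0)}{1+\eta}=\E\int_0^T\Bigl(\frac{2\sqrt{kU}}{\varphi_j+\eta}
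-\frac{\vartheta_jU\varphi_j}{(\varphi_j+\eta)^2}\Bigr)dM.
\]
Let $j\to\infty$. By dominated and then monotone convergence,
\[
\frac{U(0)}{1+\eta}
=\E\int_0^T\sqrt{kU}\,\frac{\varphi+2\eta}{(\varphi+\eta)^2}\,dM
\le\E\int_0^T\frac{\sqrt{kU}}\varphi\,dM
=\lim_j\E\int_0^T\sqrt{kY_j}\,dM.
\]
Letting $\eta\to0$, we see that the supremum is at least
$2U(0)-U(0)$. $\Box$

\medskip
{\it Proof of Theorem \ref{ThMain}.} We have
$\U(d_0,d_1)\subset\V(d_0T,d_1T)$, so $c\le\widehat c$ for equal
values of $\Lambda$. Lemmas \ref{lemUp}--\ref{lemDual} give
\[
U(0)\le\liminf e^{rT}\Lambda(\LB-\widehat c\,)
\le\limsup e^{rT}\Lambda(\LB-c)\le\inf_\lambda I(\lambda)\le U(0).
\]
Statement (i) follows. Together with Lemma \ref{lemUp}, this chain
also proves (ii).

We turn to (iii). By (\ref{comp}), we may take
$p(a)=\E\{h(S(T_a),T_a);T_a<T\}$. Hence
\begin{equation}\label{gp}
\E\int_0^Tk\,dM=\int_m^\infty g'p\,da=\E\{g'(M(T));\,M(T)\in\G\}.
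\end{equation}
The number $z=\int_m^\infty\sqrt{g'p}\,da$ is finite by the
Cauchy--Schwarz inequality, because $\E M(T)^2<\infty$. If $z>0$, the
plan $z^{-1}\sqrt{(g'p)(M(t))}$ has the cost $z^2$. If $z=0$, every
plan has zero cost. This proves the upper bound. The lower bound
follows from (i) and Lemma \ref{lemLow} with the best constant $Y$.
The two bounds and (\ref{gp}) give the criterion for $U(0)>0$.

Let $U(0)>0$. By (\ref{gp}), the event $\{M(T)\in\G,\ g'(M(T))>0\}$
has positive probability. By fact (b) in the proof of Lemma \ref{lemH}
and Fubini's theorem, a.s. on this event we have $X(t)<M(T)$ for
almost all $t$ and for $t=T$. So, for any $u\in\U(0,d_1)$, we have
there $A_u<M(T)$ and $F_u<g(M(T))$. By Theorem \ref{ThLB}, the control
$u$ is not optimal. $\Box$

\medskip
{\it Proof of Theorem \ref{ThEx}.} (i) Clearly, $\Pi\in\cS$. The
process $W=4\alpha_0\Pi$ satisfies the assumptions in (\ref{sub}) with
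$\beta=4\alpha_0$. This gives the lower bound. For $W=4\alpha_1\Pi$
and $\beta=4\alpha_1$, we have, $dM$-a.e.,
\[
\beta\ge2\sqrt{kW},\qquad \sqrt{k/W}\le\frac k{2\sqrt{\alpha_0\alpha_1}}.
\]
Lemma \ref{lemDual}(i) and Theorem \ref{ThMain}(ii) give the upper
bound.

(ii) Here $X=(\sigma w)^+$. By the reflection principle, $dM$-a.e.,
\[
k(t)=\frac1\sigma\sqrt{\frac2{\pi(T-t)}},\qquad
\Pi(t)=\sigma\sqrt{\frac{2(T-t)}\pi}.
\]
Thus $k\Pi=2/\pi$, and $U(0)=(8/\pi)\E M(T)$ by (i). Since
$\E M(T)=\sigma\sqrt{2T/\pi}$, Theorem \ref{ThMain} gives the formula.

(iii) Let $\mu=r-\sigma^2/2$, and let $\Phi$ be the standard normal
distribution function. The density at $0+$ of
$R_\tau=\max_{s\le\tau}(\mu s+\sigma w(s))$ equals
\[
h_0(\tau)=\frac2{\sigma\sqrt\tau}\,\Phi'\Bigl(\frac{\mu\sqrt\tau}\sigma\Bigr)
-\frac{2\mu}{\sigma^2}\,\Phi\Bigl(-\frac{\mu\sqrt\tau}\sigma\Bigr).
\]
We have $k(t)=h_0(T-t)/S(t)$ and $\Pi(t)=S(t)(\E e^{R_{T-t}}-1)$
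$dM$-a.e. As $\tau\to0$,
\[
h_0(\tau)\sim\frac1\sigma\sqrt{\frac2{\pi\tau}},\qquad
\E e^{R_\tau}-1\sim\sigma\sqrt{\frac{2\tau}\pi}.
\]
Hence (i) applies with constants $\alpha_0,\alpha_1$ that tend to
$2/\pi$ as $T\to0$. $\Box$

\medskip
{\it Proof of Theorem \ref{ThRate}.} Since $g$ is non-decreasing and
$\phi_\e$, $g_\e$ are minorants, $J_\e\le\bar J_\e$. Each $u_\e$
belongs to $\V(d_1(\e-\e^2),d_1T)$, and $\Lambda\sim\log(1/\e)$ for
this class. By Theorem \ref{ThMain},
\[
\liminf_{\e\to0}\ \log(1/\e)\,(\LB-e^{-rT}\bar J_\e)\ge e^{-rT}U(0).
\]
Conversely, let $d=d_1\e\log^2(1/\e)$ and $u\in\U(d,d_1)$. Then
$u_\e\ge u$, $\int_0^T(u_\e-u)dt\le d_1\e$, and $\int_0^Tu\,dt\ge Td$.
Since $X\ge0$,
\[
A_{u_\e}\ge A_u-\frac{M(T)}{T\log^2(1/\e)}.
\]
Hence $e^{-rT}\bar J_\e\ge c(d,d_1)-O(\log^{-2}(1/\e))$. As
$\log(d_1/d)\sim\log(1/\e)$, Theorem \ref{ThMain} gives the matching
upper limit. Finally, $\LB=c(0,d_1)$ by Theorem \ref{ThLB}. $\Box$

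\section*{References}
$\hphantom{xx}$Basei, M., Cesaroni, A., and Vargiolu, T. (2014).
Optimal exercise of swing contracts in energy markets: an integral
constrained stochastic optimal control problem. {\it SIAM Journal on
Financial Mathematics} {\bf 5}, 581--608.

Bender, C., and Dokuchaev, N. (2016). A first-order BSPDE for swing
option pricing. {\it Mathematical Finance} {\bf 26}, 461--491.

Bender, C., and Dokuchaev, N. (2017). A first-order BSPDE for swing
option pricing: classical solutions. {\it Mathematical Finance}
{\bf 27}, 902--925.

Bene\v s, V.E., Shepp, L.A., and Witsenhausen, H.S. (1980). Some
solvable stochastic control problems. {\it Stochastics} {\bf 4},
39--83.

Dai, M., and Kwok, Y.K. (2008). Optimal multiple stopping models of
reload options and shout options. {\it Journal of Economic Dynamics
and Control} {\bf 32}, 2269--2290.

Dawid, A.P., de Rooij, S., Gr\"unwald, P., Koolen, W.M., Shafer, G.,
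Shen, A., Vereshchagin, N., and Vovk, V. (2011). Probability-free
pricing of adjusted American lookbacks. arXiv:1108.4113.

Dokuchaev, N. (2013). Controlled options: derivatives with added
flexibility. {\it International Journal of Theoretical and Applied
Finance} {\bf 16}. Theorem numbers refer to arXiv:1012.1412, version
of October 2011.

Dokuchaev, N. (2018). First order BSPDEs in higher dimension for
optimal control problems. arXiv:1603.06825, extended version.

Herdegen, M., Hobson, D., and Jerome, J. (2021). Proper solutions for
Epstein--Zin stochastic differential utility. arXiv:2112.06708.

Kramkov, D., and Schachermayer, W. (1999). The asymptotic elasticity
of utility functions and optimal investment in incomplete markets.
{\it Annals of Applied Probability} {\bf 9}, 904--950.

Ladyzhenskaya, O.A., Solonnikov, V.A., and Ural'tseva, N.N. (1968).
{\it Linear and Quasi-linear Equations of Parabolic Type.} American
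Mathematical Society, Providence.

\end{document}
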